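# The Cost of an Arrival Pattern: Minimax Error and Optimal Batch Scheduling for Federated Learning with Streaming Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract**—In federated learning (FL) on data streams, the training set grows while the model is trained. Smooth, burst and random arrivals have been compared experimentally, but the error that an arrival pattern forces on every algorithm has not been determined. For smooth strongly convex losses, we give a formula for this error in terms of the age distribution of the data. When computation is the bottleneck, the formula is exact up to absolute constants for every arrival pattern and condition number. With a known deadline, batches that shrink geometrically attain it with few aggregations. Without one, a priority scheduler attains it at all times simultaneously. Under smooth arrival, the optimal error after $t$ gradient evaluations is of order $\min\{t^{-2/3},\sqrt\kappa/t\}$, whereas no prescribed FedAvg schedule improves on $t^{-2/3}$. We also close the gap between the known exponents for continual finite-sum minimization.

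**Index Terms**—Federated Learning, Streaming Data, Batch Size, Minimax Lower Bounds

## 1 Introduction

Edge devices that take part in FL [2] keep collecting data during training. The DYNAMITE framework of Liu et al. [1] therefore targets the loss over all samples received so far, and adjusts mini-batch sizes and aggregation frequency under a resource budget. Its experiments use three arrival patterns: smooth, burst and random. In its analysis, the effect of new data is summarized by a one-round change in the loss, and no lower bound is given.

Late samples cause two difficulties. Little computation remains to process them. They also move the minimizer to a region where the *old* samples have never been evaluated, which devalues earlier work. This leads to our question: *how much error does a given arrival pattern force, and is tuning batch size and aggregation frequency enough to reach that level?*

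Our **technical contributions** are as follows.

1) *Minimax error as a function of the arrival pattern (Section 4).* We prove upper and lower bounds that match up to absolute constants whenever the budget is at most half a pass over the current data. For larger budgets, the same formula gives both bounds with the history cut off at a constant number of passes. We also determine the best error of prescribed FedAvg schedules, which can be polynomially larger.

2) *An optimal schedule for a known deadline (Section 5).* It needs no forecast of arrivals and uses $O(\kappa\log^2t)$ aggregations. The same tools show that keeping all $n$ prefixes of a stream $\varepsilon$-optimal costs $\Theta(\sqrt{n/\varepsilon})$ gradients when $\varepsilon^{-1/3}\le n\le c/\varepsilon$. This improves both the upper and the lower bound of [11].

3) *An online algorithm that needs no deadline (Section 6).* One algorithm attains the formula at every time on every arrival pattern, with no logarithmic loss.

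## 2 Related Work

**Controlling FL on streams** builds on the resource-aware choice of aggregation frequency in [3], which [1] extends to batch sizes and growing datasets. Other works study sample weighting [4] and data admission and retention [5]. Our lower bound applies to every first-order algorithm, whatever its aggregation rule.

**Optimization under drift** balances stale information against noise over a window [6], [7]. Recent versions treat client-specific windows [8] and irregular arrival times [9]. Theorem 2 is a form of this familiar trade-off and serves as our baseline. A growing dataset allows better rates, because a stored sample can be evaluated at two different models.

**Variance reduction on growing datasets** is the closest line of work. STRSAGA [10] competes with an offline learner for i.i.d. samples under conditions on the arrival process. For arbitrary samples arriving one at a time, Mavrothalassitis et al. [11] keep every prefix $\varepsilon$-optimal with $\tilde O(n/\varepsilon^{1/3}+1/\sqrt\varepsilon)$ gradients. They rule out $O(n/\varepsilon^{\alpha})$ for $\alpha<1/4$ within a restricted class of methods. We know of no earlier matching bounds for arbitrary arrival patterns.

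**Techniques** that we borrow include the SVRG estimator and its variance bound [12], [13], recursive gradient updates [14], and hidden directions in oracle lower bounds [15]. Our online scheduler adapts the multilevel feedback queue [16]. Its cost, squared work divided by time, resembles the energy in speed scaling [17].

## 3 Preliminaries and Problem Formulation

### 3.1 FL with a growing dataset

Number the samples of all clients in order of arrival, and let $f_j$ be the loss of sample $j$. Models lie in a closed convex set $\mathcal W\subset\mathbb R^d$. For real $y>0$, define
$$F_y=\frac1y\int_0^y f_{\lceil z\rceil}\,dz,\qquad \operatorname{gap}(\Phi,w)=\Phi(w)-\min_{\mathcal W}\Phi .$$
For integer $y$, $F_y$ is the streaming objective of [1] after $y$ samples. To sample from an interval means to draw $z$ uniformly from it and use $f_{\lceil z\rceil}$.

We measure time by computation. One *tick* is one sample-gradient evaluation anywhere in the federation, so a round with $\tau$ local updates and batch sizes $s_i$ takes $\tau\sum_i s_i$ ticks.

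An *arrival curve* is a nondecreasing integer sequence $D(t)$, the number of samples present at tick $t$. We take $D(1)\ge1$ and $D(t)=0$ for $t\le0$. Its *freshness profile* at tick $t$ is
$$x_t(u)=1-\frac{D(t-u)}{D(t)},\qquad u=0,1,2,\dots$$
This is the fraction of the data that has been available for at most $u$ ticks.

### 3.2 The minimax problem

At tick $t$, a randomized algorithm learns $D(t)$, picks $j\le D(t)$ and $w\in\mathcal W$, and receives $f_j(w)$ and $\nabla f_j(w)$. It then outputs $\hat w_t\in\mathcal W$. The losses and the arrival curve are fixed in advance, and the losses need not follow any distribution. For a given arrival curve, define
$$\mathcal E_t^*=\inf_{\text{algorithms}}\ \sup_{d,\,\mathcal W,\,(f_j)}\ \mathbb E\operatorname{gap}(F_{D(t)},\hat w_t),$$
where the supremum is over instances satisfying the assumptions below.

Storage and communication are unrestricted here. The lower bounds therefore also hold with limited buffers, per-client deadlines and any aggregation frequency. Our algorithms do require stored samples and a pooled budget.

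## 4 Training Error Bound Analysis

**Assumption 1.** Each $f_j$ is $\mu$-strongly convex and $\beta$-smooth on $\mathbb R^d$, where $\kappa=\beta/\mu\ge4$ is an integer.

**Assumption 2.** $\|\nabla f_j(w)\|\le G$ for all $j$ and all $w\in\mathcal W$.

We rescale so that $\mu=G=1$, so all errors are in units of $G^2/\mu$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ are absolute.

For a nondecreasing profile $x$, define
$$\mathcal R(x)=\max_{1\le u\le\kappa}\min\Big\{x(u)^2,\frac1u\Big\}+\sum_{u\ge\kappa}\frac{\min\{1,\kappa\,x(u)^2\}}{u^2}.\tag{1}$$
Write $x^{[U]}(u)=x(\min\{u,U\})$ for the profile cut off at age $U$.

**Theorem 1 (Minimax error of an arrival pattern).** *Fix any arrival curve and tick $t$, and put $D=D(t)$ and $x=x_t$. Then*
$$c\,\mathcal R\big(x^{[\lfloor D/2\rfloor]}\big)\le\mathcal E_t^*\le C\,\mathcal R(x).\tag{2}$$
*In particular, $\mathcal E_t^*\asymp\mathcal R(x)$ whenever $t\le D/2$. If $D\ge\kappa$, then for every integer $m\ge1$ also*
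$$\mathcal E_t^*\le C\,\mathcal R\big(x^{[C2^mD]}\big)+C\kappa^m/D^{m+1}.\tag{3}$$

The lower bound is proved in Appendix B. The upper bounds follow from Theorem 3.

To read (1), consider a fraction $x$ of the data that is $u$ ticks old. Ignoring it costs $x^2$. Retraining from scratch costs $1/u$. Estimating how the old gradients *change* as the model moves costs $\kappa x^2/u$. The theorem says that nothing beats the best of these three responses, and that different time scales add up. For fixed $\kappa$, the formula reduces to $\mathcal R(x)\asymp\sum_{u\ge1}(x(u)/u)^2$.

We next ask what tuning alone can achieve. An *averaging method* draws each sample independently and uniformly from the data present at that tick or an earlier one. It updates models by projected mini-batch steps with learning rates in $[0,1/\mu]$, and it forms convex combinations of models. Its schedule may depend on the whole arrival curve but not on the observed losses or gradients. When the clients share one stream, this includes FedAvg with any such prescribed learning rates, batch sizes and aggregation frequencies.

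**Theorem 2 (Best error of averaging methods).** *If $D(1)\ge2$, the least worst-case error of an averaging method at tick $t$ is, up to absolute constants,*
$$\mathcal S(x_t)=\max_{u\ge1}\min\{x_t(u)^2,1/u\}.$$

The proof is in Appendix C. Note that $\mathcal S$ is (1) with $\kappa=\infty$. In the worst case, averaging methods gain nothing from smoothness.

## 5 An Offline Algorithm and Its Consequences

In this section the deadline $t$ is known, but future arrivals are not.

### 5.1 Anchors and the halving schedule

An *anchor* $(y,w,g)$ consists of a prefix size $y$, a model $w\in\mathcal W$ and an estimate $g$ of $\nabla F_y(w)$. With $e=g-\nabla F_y(w)$, its *quality* is
$$Q=\mathbb E\big[\|e\|^2+\operatorname{gap}(F_y+\langle e,\cdot\rangle,w)\big].$$
For $y'\ge y$, Appendix A shows that
$$\mathbb E\operatorname{gap}(F_{y'},w)\le2Q+8(1-y/y')^2.\tag{4}$$

**Lemma 1 (Three updates).** *There is an absolute integer $C_0\ge1$ with the following property. Let $n\ge1$ be an integer budget, let $y'\ge y$, and put $\Delta=1-y/y'$. Each update below produces an anchor at $y'$ of quality $Q'$, using at most $C_0n$ ticks and $O(\kappa\log 2n)$ aggregations of mini-batch gradients.*

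- *Restart (no previous anchor needed): $Q'\le1/n$.*
- *Transport (if $n\ge\kappa$): $Q'\le Q+\kappa\Delta^2/n$.*
- *Full pass (if $n\ge\max\{\kappa,y'\}$): $Q'\le(\kappa/n)(Q/10+\Delta^2)$.*

The coefficient of $Q$ in Transport is exactly one, so long chains of updates do not amplify errors. Iterating these inequalities gives a deterministic bound on the quality of each anchor, which we call its *certificate*.

> **Algorithm 1 (Halving schedule for deadline $t$)**
> 1. Let $J$ be the largest integer with $2C_02^J\le t$. If $J<0$, output any model.
> 2. For $j=J,\dots,0$, use the $C_02^j$ ticks that begin at $t_j=t-2C_02^j+1$ to build an anchor at $y_j=D(t_j)$. Use budget $2^j$ and whichever applicable update gives the smallest certificate $Q_j$.
> 3. Output the model of the anchor that minimizes $2Q_j+8(1-y_j/D(t))^2$.

**Theorem 3.** *Algorithm 1 attains the upper bounds (2) and (3) with $O(\kappa\log^22t)$ aggregations.*

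Lemma 1 and Theorem 3 are proved in Appendix D.

### 5.2 Case 1: Computation is the bottleneck

Suppose $t\le D(t)/2$. Substituting each profile into Theorems 1 and 2 gives the following orders.

| Arrival pattern | Best averaging method | Minimax error |
|---|---|---|
| Static dataset | $1/t$ | $1/t$ |
| Smooth, $D(t)=rt$ | $t^{-2/3}$ | $\min\{t^{-2/3},\sqrt\kappa/t\}$ |
| Static data plus a burst of fraction $x$ and age $u$ | $\frac1t+\min\{x^2,\frac1u\}$ | $\frac1t+\min\{x^2,\frac{\kappa x^2}{u},\frac1u\}$ |
| Accelerating, $x(u)\asymp\sqrt{u/t}$, fixed $\kappa$ | $t^{-1/2}$ | $(\log t)/t$ |

Random arrivals are covered by conditioning on the curve. Suppose the increments of $D$ are i.i.d., at least $2$, with mean $r$ and variance $v$. Then for fixed $\kappa$ and $t\ge2$, we get $\mathbb E[D(t)^2\mathcal E_t^*]\asymp r^2t+v\log t$.

**Implication I.** For $t\ge\kappa^{3/2}$, smooth arrival costs a factor of order $\sqrt\kappa$ over static data. Averaging methods lose a factor $t^{1/3}$ under every schedule.

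**Implication II.** After a burst with $t^{-1/2}\ll x\le\kappa^{-1/2}$, an averaging method needs $\Omega(t)$ ticks to return to error $O(1/t)$. This is as costly as retraining. The optimal recovery time is of order $\kappa x^2t$.

### 5.3 Case 2: Many passes over the data

Fix $\kappa$ and let one sample arrive every $b$ ticks, where $1\le b\le D/4$. Just before an arrival, $x(u)=\min\{1,\lfloor u/b\rfloor/D\}$. The lower bound in (2) and the bound (3) with $m=2$ then give
$$\mathcal E_t^*\asymp\frac1{Db^2}.$$
Thus the error falls quadratically in the computation spent per sample.

In the continual finite-sum problem of [11], the learner itself decides how many evaluations to make between arrivals. For every $i\le n$, it must output a model with expected error at most $\varepsilon$ on $F_i$.

**Theorem 4 (Continual finite-sum minimization).** *For fixed $\kappa$ and $\varepsilon^{-1/3}\le n\le c/\varepsilon$, the least total number of evaluations is $\Theta(\sqrt{n/\varepsilon})$.*

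The proof is in Appendix E. At $n\asymp\varepsilon^{-1/3}$ the bound equals $n/\varepsilon^{1/3}$, so no algorithm can lower the exponent $1/3$ of [11]. For larger $n$, the true cost is below their upper bound by a factor of order $(n\varepsilon^{1/3})^{1/2}$.

## 6 Online Adaptive Control Algorithm

Algorithm 1 concentrates its small batches just before the deadline. Without a deadline, all time scales compete for the same ticks, and an equal split would lose a factor $\log t$. We avoid this loss by processing the stream repeatedly at doubling levels of effort, always serving the cheapest unfinished level first.

### 6.1 The tracker

Group ticks into *slots* of length $\ell=C_0\kappa$. A *tracker* is born in some slot, and its base $y_0$ is the data size at the start of that slot. A *position* $z\ge1$ stands for the prefix $y_0(1+(z-1)/\sqrt\kappa)$. The interval $[0,1]$ represents the work of training on the base. Let $Z$ be the position of the data present at the start of the current slot.

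The tracker has threads $i=0,1,2,\dots$, each with a pointer $p_i$ that starts at $0$. Thread $i$ has *backlog* $Z-p_i$, and it is *pending* if its backlog is at least $2^{-i}$.

> **Algorithm 2 (One slot of a tracker)**
> 1. Serve the pending thread with the smallest index $i$.
> 2. If $p_i<1$, run the next of the $2^i$ slots of a Restart at $y_0$ with budget $2^i\kappa$. Otherwise, Transport the thread's anchor from $p_i$ to $p_i+2^{-i}$ with budget $\kappa$.
> 3. Increase $p_i$ by $2^{-i}$.
> 4. If thread $i$ is no longer pending, it has *caught up*. In that case, copy its pointer, anchor and certificate to threads $0,\dots,i-1$.

### 6.2 The workflow

A tracker is born in the first slot. A new one is born whenever the newest tracker has $Z>2$, and only the two newest are kept. We interleave these two with the restarted SGD of Appendix C, which handles large and very recent bursts. At each tick we output the stored model with the smallest certified error.

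**Theorem 5 (The same rate at all times).** *Without knowing any deadline or future arrival, this algorithm satisfies*
$$\mathbb E\operatorname{gap}(F_{D(t)},\hat w_t)\le C\,\mathcal R(x_t)$$
*for every arrival curve and every $t$. It is therefore minimax optimal, up to an absolute constant, at every tick with $t\le D(t)/2$.*

The proof is in Appendix F.

**Intuition of Theorem 5.** Thread $i$ spends $2^i$ slots per unit of data. All threads with higher priority together spend only a constant multiple of this. So thread $i$ falls behind only when data arrive too fast for any scheduler to afford that effort.

## 7 Conclusion

We determined how the age distribution of a growing dataset limits the training error. In the computation-limited regime, the limit is attained without knowledge of the arrivals or the deadline. Prescribed choices of batch size and aggregation frequency do not suffice to attain it.

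Several questions remain open. With many passes, the cutoffs in (2) and (3) differ by a constant factor, so the bounds need not match for a burst whose age lies between them. Theorem 2 does not cover schedules that react to observed losses, as the controller of [1] does. We have also not minimized the communication of the online algorithm.

## Appendix A: Elementary Facts

**Perturbation.** If $\Phi$ is $1$-strongly convex and $\Phi'-\Phi$ is $b$-Lipschitz on $\mathcal W$, then
$$\operatorname{gap}(\Phi',w)\le2\operatorname{gap}(\Phi,w)+b^2.\tag{5}$$
Indeed, let $v^*$ minimize $\Phi$ and let $\Gamma=\operatorname{gap}(\Phi,w)$. For every $v\in\mathcal W$,
$$\Phi'(w)-\Phi'(v)\le\Gamma-\tfrac12\|v-v^*\|^2+b\|v-v^*\|+b\sqrt{2\Gamma}\le2\Gamma+b^2.$$
The function $F_{y'}-F_y$ is $2(1-y/y')$-Lipschitz, so (5) gives (4). Also, every model has gap at most $1/2$ on every $F_y$, by strong convexity and Assumption 2.

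**SGD.** We use the following result of [18]. Under our normalization, $n$ steps of projected SGD with step sizes $2/(i+1)$, averaged with weights proportional to $i$, give expected gap at most $2/(n+1)$.

**The rate function.** Put $\phi(u)=\min\{1,\kappa x(u)^2\}$, and let $\Sigma$ be the sum in (1). We have $\sum_{u\ge U}u^{-2}\ge1/U$ and $\frac1{2U}\le\sum_{U\le u<2U}u^{-2}\le\frac1U$. Since $\phi$ is nondecreasing, for $U\ge\kappa$,
$$\sum_{j\ge0}\frac{\phi(2^jU)}{2^jU}\le2\Sigma,\qquad\Sigma\le2\sum_{j\ge0}\frac{\phi(2^j\kappa)}{2^j\kappa}.\tag{6}$$
For any integer $a\ge1$,
$$\min\{x(u)^2,1/u\}\le a\,\mathcal R(x)\quad\text{whenever }u\le a\kappa.\tag{7}$$
This is immediate for $u\le\kappa$. Otherwise the left side is at most $\phi(u)/\kappa\le a\phi(u)/u\le a\Sigma$. Combining (6) and (7) gives
$$\mathcal R\big(x(a\,\cdot)\big)\le5a^2\,\mathcal R(x).\tag{8}$$

## Appendix B: Proof of the Lower Bound in Theorem 1

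Let $w_n^*$ denote the minimizer of $F_n$.

**Lemma 2.** *Fix finitely many disjoint index intervals $B_j$, reals $z_j>0$ and integers $1\le d_j\le q_j\le n_j$ such that*
$$d_j\le\kappa-2,\qquad B_j\subseteq\{1,\dots,n_j\},\qquad|B_j|\ge z_jn_j,\qquad\sum_jd_jz_j^2\le1.$$
*Consider an algorithm that makes at most $T$ evaluations. For each $j$, let it output $\hat w_j$ after $B_j$ has arrived, having made $N_j$ evaluations since the first sample of $B_j$ became available. For every $\zeta>0$, there are a random instance and projections $\Pi_j$ onto disjoint sets of coordinates such that, for all $j$,*
$$\mathbb E\|\Pi_j(\hat w_j-w_{n_j}^*)\|^2\ge c_1\,d_jz_j^2\,\frac{q_j-\mathbb EN_j}{q_j^2}-\zeta,\qquad c_1=\frac1{51200}.$$

*Proof.* **The instance.** For each $j$, reserve $M$ copies of $\mathbb R\times\mathbb R^{d_j}$, and let $\Pi_j$ project onto them. One copy, chosen uniformly at random, is *live*. Call its coordinates $(a_j,b_j)$.

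Sample $i$ has class $l=i\bmod q_j$. Class $l$ has an independent uniform sign $\xi_{j,l}$ and uses coordinate $c(l)=l\bmod d_j$ of $b_j$. Put $\theta_j=z_j/8$ and $\pi_j=2\theta_jn_j/|B_j|\le1/4$. Let $h_j$ vanish on $(-\infty,0]$ and have derivative $\min\{v,2\theta_j\}$ at $v\ge0$. Define
$$f_i(w)=\tfrac12\|w\|^2+\sum_jh_j\big(a_j-\theta_j+\sqrt{d_j}\,\xi_{j,l}\,b_{j,c(l)}\big)-\sum_j\mathbf 1\{i\in B_j\}\,\pi_ja_j,$$
and let $\mathcal W$ be the ball of radius $1/4$ about the origin.

Each $f_i$ is $1$-strongly convex and $(2+\max_jd_j)$-smooth. On $\mathcal W$, its gradient norm is at most
$$\tfrac14+\tfrac14+\Big(\sum_j4\theta_j^2(1+d_j)\Big)^{1/2}<1.$$
The unconstrained minimizer of $F_n$ has norm at most $\|\nabla F_n(0)\|\le1/4$. It therefore equals $w_n^*$, and it can be computed separately for each $j$.

**The minimizer.** Fix $j$ and drop the subscript. Let $p_l\in[\frac1{2q},\frac2q]$ be the fraction of the first $n$ samples in class $l$. Define
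$$P_c=\sum_{c(l)=c}p_l\le\frac4d,\qquad m_c=\sum_{c(l)=c}p_l\xi_l,\qquad Y_c=\frac{\sqrt d\,m_c}{1+dP_c}.$$
Since $|m_c|\le P_c$, we have $\sqrt d\,|Y_c|\le1$ and $\|Y\|\le1$. Moreover $H=\sqrt d\sum_cm_cY_c$ lies in $[0,1]$.

Put $\rho=\theta/(2-H)\in[\theta/2,\theta]$. At the point $a=\theta+\rho$, $b=-\rho Y$, every argument of $h$ lies in $[0,2\theta]$. The partial derivatives of $F_n$ there are
$$\partial_aF_n=(2-H)\rho-\theta=0,\qquad\partial_{b_c}F_n=(1+dP_c)b_c+\rho\sqrt d\,m_c=0.$$
So this point is the live part of $w_n^*$.

For two sign vectors, $\rho(Y-Y')=-(b-b')-(a-a')Y'$. Hence
$$\|(a,b)-(a',b')\|^2\ge\frac{\theta^2}8\|Y-Y'\|^2.\tag{9}$$

**Early queries are useless.** Consider a modified oracle that omits the term $h_j$ until the first sample of $B_j$ is available. Until then, its answers are independent of which copy is live for $j$.

The omitted term and its gradient vanish unless the live part of the query has norm above $\theta_j/\sqrt{1+d_j}$. A point of $\mathcal W$ has that property in at most $(1+d_j)/\theta_j^2$ copies. So the true and modified runs coincide except with probability at most $(T/M)\sum_j(1+d_j)/\theta_j^2$. Distances and the $N_j$ are bounded. For large $M$, it therefore suffices to prove the bound for the modified run with $\zeta=0$.

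**Late queries are few.** Condition on the algorithm's coins, the live copies and the transcript up to the output $\hat w_j$. For every $j'$, condition also on the signs $\xi_{j',l}$ of the classes queried between the start of $B_{j'}$ and that output. The modified answers depend on no other signs. Thus at least $q_j-N_j$ of the signs $\xi_{j,l}$ remain independent and uniform.

Each such sign enters $Y$ linearly, with coefficient at least $\sqrt d/(10q)$. The conditional variance of $Y$ is therefore at least $d(q-N)/(100q^2)$. Apply (9) to two conditionally independent sign vectors. It follows that the conditional variance of $\Pi_jw_{n_j}^*$ is at least $\theta^2/8$ times this quantity. The output is fixed by the conditioning, so its mean squared error is at least that variance. ∎

Now put $U=\lfloor D/2\rfloor$ and $\bar x=x^{[U]}$. We may assume $U\ge1$. We apply Lemma 2 with $n_j=D$ and $\hat w_j=\hat w_t$, and use $\operatorname{gap}(F_D,w)\ge\frac12\|w-w_D^*\|^2$.

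*The maximum in (1).* It suffices to treat $u\le\min\{\kappa,U\}$ with $x(u)>0$. Take one interval, consisting of the samples of age at most $u$. Let $q=2u$, $d=\lceil u/2\rceil$ and $z=\min\{x(u),u^{-1/2}\}$. Since $N\le u$, we get $\mathcal E_t^*\gtrsim z^2$.

*The sum in (1).* If $U<\kappa$, the sum for $\bar x$ is at most $2\min\{x(U)^2,1/U\}$, which was just covered. Otherwise, for $j\ge0$ put
$$u_j=\min\{2^j\kappa,U\},\qquad v_j=\min\{x(u_j),\kappa^{-1/2}\},\qquad z_j=v_j-v_{j-1},$$
with $u_{-1}=v_{-1}=0$. For each $j$ with $z_j>0$, let $B_j$ be the samples with age in $(u_{j-1},u_j]$. Take $q_j=2u_j$ and $d_j=\lceil\kappa/2\rceil$.

Then $\sum_jd_jz_j^2\le\kappa(\sum_jz_j)^2\le1$ and $N_j\le u_j$. Summing the bound of Lemma 2 over $j$ gives $\mathcal E_t^*\gtrsim\sum_j2^{-j}z_j^2$.

The sequence $2^{-j/2}v_j$ is the convolution of $2^{-j/2}z_j$ with $2^{-j/2}$. By Young's inequality, $\sum_j2^{-j}v_j^2\le12\sum_j2^{-j}z_j^2$. By (6), the sum in $\mathcal R(\bar x)$ is at most $2\sum_j2^{-j}v_j^2$. ∎

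## Appendix C: Proof of Theorem 2

**Lower bound.** Let $\mathcal W=[-\frac12,\frac12]$ and $f_j(w)=\frac12(w-b_j)^2$ with $|b_j|\le\frac12$. Every step is a convex combination, so projections are inactive. The output is $c_0w_0+\sum_{r\le t}c_rb_{(r)}$, where $b_{(r)}$ is the sample drawn at tick $r$. The weights $c_r\ge0$ sum to one and do not depend on the instance. Fix $u\le t$.

Suppose first that $\sum_{r>t-u}c_r\ge\frac12$, and take $b_j=(-1)^j/2$. Each draw has variance at least $2/9$, and $\sum_{r>t-u}c_r^2\ge1/(4u)$. The error is thus at least $1/(36u)$.

Otherwise, take the two instances $b_j=\pm\frac12\mathbf 1\{j>D(t-u)\}$. Their minimizers differ by $x_t(u)$, while their mean outputs differ by at most $x_t(u)/2$. On one of them, the error is at least $x_t(u)^2/32$.

**Upper bound.** We define *restarted SGD* as follows. A run that begins at tick $t_0$ applies the SGD of Appendix A to $F_{D(t_0)}$. It is replaced by a new run at the first tick $t'$ with
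$$(t'-t_0)\big(1-D(t_0)/D(t')\big)^2>1.$$
By (5), a run with $n$ steps has error at most $4/(n+1)+4(1-D(t_0)/D(t))^2$ at tick $t$. We output whichever of the last two runs has the smaller bound.

Let $U_t\le t$ be the least $u\ge1$ with $x_t(u)^2\ge1/u$. We claim that
$$\text{restarted SGD has error }O(1/U_t)\text{ at every tick }t.\tag{10}$$
This suffices, because $1/U_t\le\mathcal S(x_t)$.

Assume $U_t>4$, since otherwise (10) is trivial. Put $V=U_t-1$, so that $x_t(V)^2<1/V$. A run begun at tick $t-V$ or later is not replaced by tick $t$. Hence the ticks $t-V,\dots,t$ meet at most two runs, and one of them has $n\ge U_t/2$ steps.

That run had not been replaced at its last tick, which is at least $t-V$. Therefore
$$1-D(t_0)/D(t)\le(n-1)^{-1/2}+x_t(V)\lesssim U_t^{-1/2},$$
which proves (10). ∎

## Appendix D: Proof of Lemma 1 and Theorem 3

**A mini-batch solver.** Let $\Phi$ be $1$-strongly convex and $\kappa$-smooth, with minimizer $v^*$. Suppose the starting point has expected gap at most $\Gamma$. Suppose also that we have unbiased gradient estimates whose variance at $v$ is at most $4\kappa(\operatorname{gap}(\Phi,v)+\Gamma)$.

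Take projected steps of size $1/(2\kappa)$ with batch size $s$, and let $\xi_i$ be the batch noise. By smoothness, convexity and the projection inequality,
$$\operatorname{gap}(\Phi,v_{i+1})\le\kappa\big(\|v_i-v^*\|^2-\|v_{i+1}-v^*\|^2\big)-\tfrac\kappa2\|v_{i+1}-v_i\|^2-\langle\xi_i,v_{i+1}-v^*\rangle.$$
Write $\gamma_i=\mathbb E\operatorname{gap}(\Phi,v_i)$ and $r_i=\mathbb E\|v_i-v^*\|^2$. Since $\mathbb E\langle\xi_i,v_i-v^*\rangle=0$, Young's inequality gives
$$\gamma_{i+1}\le\kappa(r_i-r_{i+1})+\tfrac2s(\gamma_i+\Gamma).$$
Sum over $20\kappa$ steps and use $r_0\le2\gamma_0$. For $s\ge4$, the average iterate has expected gap at most $\gamma_0/4+4\Gamma/s$.

Run such stages in succession, with $s=2^{m+3}$ in stage $m$. By induction, the expected gap after $m$ stages is at most $2^{-m}\Gamma$. The cost is $O(\kappa2^m)$ estimates and $20\kappa m$ aggregations.

**Restart.** If $n\le\kappa$, run SGD for $8n$ steps. Otherwise, run it for $2\kappa$ steps and then apply the solver with plain sample gradients and $\Gamma=1/\kappa$. In both cases, $O(n)$ ticks give expected gap at most $1/(4n)$. Let $g$ be the average of $4n$ fresh gradients at the resulting model. By (5),
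$$Q'\le2\,\mathbb E\operatorname{gap}+2\,\mathbb E\|e\|^2\le1/n.$$

**A step shared by the other two updates.** Given $(w,g_1)$, put
$$e_1=g_1-\nabla F_{y'}(w),\qquad\Phi=F_{y'}+\langle e_1,\cdot\rangle,\qquad\Gamma=\operatorname{gap}(\Phi,w),\qquad\epsilon=\frac{\kappa}{20n}.$$
Condition on $(w,g_1)$. For $j$ sampled from $(0,y']$, the vector $\nabla f_j(v)-\nabla f_j(w)+g_1$ is unbiased for $\nabla\Phi(v)$.

The quantity $\|\nabla f_j(v)-\nabla f_j(v^*)\|^2$ is at most $2\kappa$ times the Bregman divergence of $f_j$ from $v^*$ to $v$. The mean of that divergence is at most $\operatorname{gap}(\Phi,v)$. Hence
$$\mathbb E_j\|\nabla f_j(v)-\nabla f_j(w)\|^2\le4\kappa\big(\operatorname{gap}(\Phi,v)+\Gamma\big).$$
So the solver finds $w'$ with expected gap at most $\epsilon\Gamma/4$ in $O(n)$ ticks.

Let $g'$ be $g_1$ plus the average of $\lceil32\kappa/\epsilon\rceil$ fresh differences $\nabla f_j(w')-\nabla f_j(w)$. Its error is $e_1+\xi$, where $\xi$ is conditionally centered and $\mathbb E\|\xi\|^2\le\epsilon\Gamma/4$. By (5), the anchor $(y',w',g')$ satisfies
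$$Q'\le\mathbb E\|e_1\|^2+\epsilon\,\mathbb E\Gamma.\tag{11}$$

**Full pass.** Compute $g_1=\nabla F_{y'}(w)$ exactly. By (4) and (11), $Q'\le\epsilon(2Q+8\Delta^2)$, which implies the claim.

**Transport.** Let $g_1=(1-\Delta)g+\Delta\hat g$, where $\hat g$ averages $n$ gradients at $w$ sampled from $(y,y']$. Then $e_1=(1-\Delta)e+\Delta\xi_1$, where $\xi_1$ is conditionally centered and $\mathbb E\|\xi_1\|^2\le1/n$.

The function $\Phi-F_y-\langle e,\cdot\rangle$ is $\Delta(2+\|\xi_1-e\|)$-Lipschitz. With $E=\mathbb E\|e\|^2$, we obtain, using (5) for the second bound,
$$\mathbb E\|e_1\|^2\le(1-\Delta)^2E+\Delta^2/n,\qquad\mathbb E\Gamma\le2(Q-E)+\Delta^2(10+2E).$$
Substitute these into (11). Since $2\epsilon\le1$ and $(1-\Delta)^2+\Delta^2\le1$,
$$Q'\le Q+(10\epsilon+1/n)\Delta^2\le Q+\kappa\Delta^2/n.$$
This proves Lemma 1. ∎

**Proof of Theorem 3.** There are $O(\log2t)$ updates, which gives the aggregation count. If $t<2C_0$, then $x(t)=1$ and (7) give $\mathcal R(x)\gtrsim1$, so any model will do.

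Otherwise put $X_j=x(4C_02^j)$ and $\phi_j=\min\{1,\kappa X_j^2\}$. Then $X_J=1$, and both $1-y_j/D$ and $1-y_{j+1}/y_j$ are at most $X_j$. Always $Q_j\le2^{-j}$. Let $j_0$ be the least $j$ with $2^j\ge\kappa$, and let $j^*\le J$ be the least $j\ge0$ with $X_j^2\ge2^{-j}$.

Suppose $j^*\le j_0$. Anchor $j^*-1$, or any model if $j^*=0$, has error at most $20\cdot2^{-j^*}$. This is $O(\mathcal R(x))$ by (7) with $u=4C_02^{j^*}$.

Suppose $j^*>j_0$. Then $X_{j_0}^2\le2\cdot2^{-j_0}\phi_{j_0}$. The better of Restart and Transport gives
$$Q_J\le2^{-J}\phi_J,\qquad Q_j\le Q_{j+1}+2^{-j}\phi_j\quad(j_0\le j<J).$$
So anchor $j_0$ has error at most $18\sum_{j=j_0}^J2^{-j}\phi_j$. This is $O(\mathcal R(x))$ by (6), which proves the upper bound in (2).

For (3), let $j_1\ge j_0$ be the least $j$ with $2^j\ge D$. For $j_1\le j<J$, the better of Restart and Full pass gives
$$Q_j\le(\kappa/D)\,Q_{j+1}+2^{-j}\phi_j.$$
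If $j_1+m\le J$, the terms with $j\ge j_1+m$ can therefore be replaced by $(\kappa/D)^mQ_{j_1+m}\le\kappa^m/D^{m+1}$. The rest of the argument uses $x$ only at ages up to $4C_02^mD$, so it applies to the profile cut off there. ∎

## Appendix E: Proof of Theorem 4

**Lower bound.** Let $k=\lceil A\sqrt{\varepsilon n^3}\rceil$ for a large absolute constant $A$. In the stated range, $k\lesssim\sqrt{\varepsilon n^3}$ and $k\le n/2$.

Place $\lfloor n/(2k)\rfloor$ disjoint intervals $B_j$ of length $k$ in $(n/2,n]$, and let $n_j$ be their right endpoints. Apply Lemma 2 with $d_j=1$, $z_j=k/n$ and $q_j=q=\lfloor n/2\rfloor$.

If $\mathbb EN_j\le q/2$, the error on $F_{n_j}$ is at least $(c_1A^2\varepsilon-\zeta)/2>\varepsilon$. So $\mathbb EN_j>q/2$ for every $j$. The $N_j$ count disjoint sets of evaluations. The total is therefore $\Omega(n^2/k)=\Omega(\sqrt{n/\varepsilon})$.

**Upper bound.** We keep the quality at most $2\varepsilon$. By (4) this gives error at most $4\varepsilon$, and we then rescale $\varepsilon$. Let $m_0$ be the least power of two that is at least $\varepsilon^{-1/3}$.

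Begin with a Restart at the first sample. For each $i\le m_0$, repeat Full passes with budget $\kappa i$ until the certificate is at most $\varepsilon$. The first pass gives at most $\varepsilon/10+i^{-3}$, and each further pass divides this by at least $10$. The total cost is
$$O\Big(\sum_{i\le m_0}i\,\big(1+\log(m_0/i)\big)\Big)=O(\varepsilon^{-2/3})=O\big(\sqrt{n/\varepsilon}\big).$$

For $m=m_0,2m_0,\dots$ below $n$, split $(m,2m]$ into windows of length at most $k=\lceil\sqrt{\varepsilon m^3}\rceil$. At each arrival, Transport with budget $\lceil\kappa k/(\varepsilon m^2)\rceil$. This is at least $\kappa$ because $\varepsilon m\le1$.

Since $\Delta\le1/m$, one window adds at most $\varepsilon$ to the certificate, and it costs $O(m)$ ticks. One Full pass at the end of the window restores quality $\varepsilon$ at cost $O(m)$. The range $(m,2m]$ thus costs $O(m^2/k)=O(\sqrt{m/\varepsilon})$. Summing over $m$ completes the proof. ∎

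## Appendix F: Proof of Theorem 5

We first allow three evaluations per tick, one for each interleaved process. All scheduling decisions depend only on the arrival curve, so the certificates are deterministic.

Consider one tracker at the end of slot $k$. Set $Z=0$ in slots before its birth, and let $A(a)=Z_k-Z_{k-a}$.

A pointer $p_i<1$ is a multiple of $2^{-i}$, so its thread is pending from the tracker's birth onward. Hence a thread that is not pending has a finished anchor, and no Restart is overwritten midway.

Let $k_i$ be the last slot in which a thread with index above $i$ caught up. If there is none, let $k_i$ be the slot before birth. Let $N_i$ be the number of later slots in which thread $i$ was served, and put
$$\Lambda=\sum_iN_i4^{-i}.$$

**Step 1: certificates.** Whenever thread $i$ has a finished anchor, its certificate is at most $\kappa^{-1}\sum_{j\ge i}N_j4^{-j}$. This follows by induction over slots:

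- A Restart takes $2^i$ services and certifies $2^{-i}/\kappa$.
- A Transport has $\Delta\le2^{-i}/\sqrt\kappa$, so it adds at most $4^{-i}/\kappa$.
- When thread $j$ catches up, each thread $i<j$ receives its certificate, and only the counts with index below $j$ are reset.

**Step 2: a busy interval.** We claim that if $N_i\ge1$, there is an integer $a_i\ge N_i$ with
$$a_i\le6\cdot2^iA(a_i).\tag{12}$$

At the end of slot $k_i$, threads $0,\dots,i+1$ have equal pointers and backlog below $2^{-i-1}$. After that slot, thread $i+1$ neither catches up nor is overwritten. So once it is pending, it stays pending.

Let $k'\in[k_i,k]$ be the last slot at whose end thread $i+1$ is not pending. None of the threads $0,\dots,i+1$ is served or overwritten during $(k_i,k']$. They all still have backlog below $2^{-i-1}$ at the end of slot $k'$.

Put $a_i=k-k'\ge N_i$. During $(k',k]$, only threads $0,\dots,i+1$ are served. We count their services.

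Thread $i+1$ starts this interval not pending and ends it pending. It is therefore served at most $2^{i+1}A(a_i)$ times.

For a thread $j\le i$, split the interval at the times when it is overwritten. Each piece starts with backlog below $2^{-j-1}$. Serving the thread $r\ge1$ times within a piece thus requires $Z$ to grow by at least $(r-\frac12)2^{-j}\ge r2^{-j-1}$. So thread $j$ is served at most $2^{j+1}A(a_i)$ times. Adding these counts proves (12).

**Step 3: summing over threads.** Group the threads with $N_i\ge1$ by the integer $m\ge0$ for which $2^{m-1}<a_i\le2^m$. Within a group, (12) gives $2^{-i}\le12A(2^m)/2^m$. Summing a geometric series in each group yields
$$\Lambda\le192\sum_{m\ge0}2^{-m}A(2^m)^2.\tag{13}$$

Let $i$ be the thread served in slot $k$, so that $\Lambda\ge4^{-i}$. If $i\ge1$, thread $i-1$ is not pending, and its squared backlog is below $4\Lambda$. If $i=0$ and $Z_k\le6$, thread $0$ has a finished anchor and squared backlog at most $25\Lambda$. So whenever $Z_k\le6$, some anchor has certificate at most $\Lambda/\kappa$ and squared backlog $O(\Lambda)$.

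**Step 4: choosing a tracker.** Let $D_k$ be the data size at the start of slot $k$, with $D_k=0$ for $k\le0$. Put $\hat x(a)=1-D_{k-a}/D_k$ and $\lambda=1+\kappa^{-1/2}\le3/2$.

We claim that one of the stored trackers, born in some slot $k_0$ with base $y_0$, satisfies
$$D_k\le\lambda^3y_0\qquad\text{and}\qquad D_{k_0-1}\le D_k/\lambda.$$
Let the newest tracker be born in slot $k_1$ with base $y_1$, so that $D_k\le\lambda y_1$. If $D_{k_1-1}\le y_1/\lambda$, this tracker qualifies. Otherwise there is a previous tracker, and its base satisfies $D_{k_1-1}\le\lambda y_0<y_1$. Then $y_1<\lambda^2y_0$, and the previous tracker qualifies.

For the chosen tracker, $Z_k\le6$. If $a\le k-k_0$, then $A(a)\le\lambda^3\sqrt\kappa\,\hat x(a)$. If $a>k-k_0$, then $\sqrt\kappa\,\hat x(a)\ge2/3$. In both cases,
$$A(a)\le9\min\{1,\sqrt\kappa\,\hat x(a)\}.\tag{14}$$

**Step 5: the error at tick $t$.** If $U_t\le2\ell$, restarted SGD has error $O(\mathcal R(x_t))$ by (10) and (7).

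Otherwise $x_t(2\ell)^2<1/(2\ell)$, so (7) gives $x_t(2\ell)^2\lesssim\mathcal R(x_t)$. Let $k$ be the last completed slot. Then $\hat x(a)\le x_t(3a\ell)$ and $1-D_k/D(t)\le x_t(2\ell)$. By (4), (13), (14) and (6), the anchor found in Step 3 has error
$$\lesssim\frac\Lambda\kappa+x_t(2\ell)^2\lesssim\sum_{m\ge0}\frac{\phi(3\ell\,2^m)}{2^m\kappa}+\mathcal R(x_t)\lesssim\mathcal R(x_t).$$

**Step 6: one evaluation per tick.** Run the above algorithm on the curve $D'(r)=D(3r-2)$, using ticks $3r-2$, $3r-1$ and $3r$ for its step $r$. At ticks $t\in\{3r,3r+1,3r+2\}$, output the model of step $r$.

The freshness profile of $D'$ at step $r$ is at most $x_t(7\,\cdot)$, and $1-D'(r)/D(t)\le x_t(4)$. By (5), (7) and (8), the error is $O(\mathcal R(x_t))$. For $t<3$, any model satisfies the bound. ∎
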